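# Damped oscillations of the event probability in finite-state Markov units: universal damping laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

A unit that emits random events and must recover after each of them can approach its steady event rate through damped oscillations. We bound these oscillations for every unit described by a time-homogeneous, continuous-time Markov chain with $N$ states and arbitrary transition rates. The event rate, divided by the largest emission intensity, makes at most $O(N\ln(e/\varepsilon))$ alternating swings larger than $\varepsilon\in(0,1)$, however they are spaced in time. This order is attained for every $N\ge3$. The result follows from the estimate $\int_0^\infty\|Qe^{tQ}\|\,dt=O(N)$ for the generator $Q$ in the maximum row-sum norm. We also show that the total rise of the probability of any one state is at most $(1+\sqrt N)/2$. A Poisson neuron with a multistage refractory period attains this bound up to a constant factor.

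## 1. Introduction

A neuron that has just fired and a detector that has just counted both need time to recover. An ensemble of such units, prepared in the same state, produces its first few events almost synchronously. The event probability therefore passes through a sequence of peaks before it settles [1–3]. For the Bernoulli scheme with a fixed refractory period, Paraskevov and Minkin [1] calculated the second and third peaks exactly and observed that their relative heights depend little on the parameters. They expected a random refractory period to blur the oscillations, and they pointed to two-state, three-state and multi-state units as related models.

This raises the question of how much damping is forced on any such unit, whatever its internal mechanism. The classical answer concerns eigenvalues: a single mode of an $N$-state chain decays appreciably within $O(N)$ periods [4]. An observed curve, however, is a sum of modes. Their coefficients may be arbitrarily large, and their time scales may differ by many orders of magnitude. Thus the eigenvalue bound does not directly control the peaks.

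In this paper we obtain two damping laws for the curve itself. Both hold for every time-homogeneous, continuous-time chain with $N$ states. The first says that the amplitude that can be sustained through $k$ swings decreases exponentially in $k/N$, with absolute constants. The second says that all the rises in the probability of one state add up to $O(\sqrt N)$. Neither requires reversibility, a spectral gap or any bound on the rates, and both are of optimal order.

## 2. Model description and problem statement

The unit is a Markov chain on $N$ states with initial distribution $\mu$ and constant generator $Q$. Thus $Q(x,y)\ge0$ for $x\ne y$, and the rows of $Q$ sum to zero. The distribution at time $t$ is $u(t)=\mu e^{tQ}$.

Suppose that events are emitted with intensity $r(x)\le r_{\max}$ in state $x$. The normalized event rate is
$$P(t)=\mu e^{tQ}f,\qquad 0\le f\le1,\tag{1}$$
where $f=r/r_{\max}$. Below, $f$ may be any function with values in $[0,1]$. If $\mu$ is the distribution just after an event, (1) is the normalized autocorrelogram.

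Times $0\le t_0<\dots<t_k$ form $k$ *alternating swings* if the increments $P(t_i)-P(t_{i-1})$ are nonzero and alternate in sign. Define
$$A_k=\sup\ \min_{1\le i\le k}|P(t_i)-P(t_{i-1})|,$$
where the supremum is over all such times, and $A_k=0$ if there are none. The problem is to bound $A_k$ in terms of $k$ and $N$ alone.

**Theorem 1 (geometric damping).** *There is an absolute integer constant $C$ such that, for all $N$, $Q$, $\mu$ and $f$ as above and all $k\ge1$,*
$$A_k\le\exp\left(-\left\lfloor\frac{k}{8CN}\right\rfloor\right).\tag{2}$$
*For each $N\ge3$ there is a unit with $A_k\ge\exp(-k\pi\tan(\pi/N))$ for all $k$.*

The proof rests on a property of the whole transition matrix. Put
$$\|M\|=\max_x\sum_y|M(x,y)|,\qquad \sigma(t)=\|Qe^{tQ}\|.$$
Thus $\sigma(t)$ is the largest speed of the distribution at time $t$. The initial state that attains it may change with $t$.

**Theorem 2 (integrated speed).** *With the same $C$, every generator on $N$ states satisfies*
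$$S:=\int_0^\infty\sigma(t)\,dt\le CN.\tag{3}$$
*For every integer $n\ge1$, the half-line $[0,\infty)$ can be divided into at most $8CN$ intervals, on each of which $e^{tQ}$ is within $e^{-n}$ in norm of a matrix polynomial of degree less than $n$.*

Our proof gives $C=2^{46}$. We have not tried to optimize it.

In the neuron of [1], only one state emits spikes. To treat this situation, define the *total rise* of state $x$ by
$$a_x=\mu_x+\int_0^\infty(\dot u_x(t))_+\,dt,$$
where $v_+=\max(v,0)$. For a discrete-time chain with transition matrix $M$, put $u(j)=\mu M^j$ and $a_x=\mu_x+\sum_{j\ge1}(u_x(j)-u_x(j-1))_+$.

**Theorem 3 (square-root law).** *In continuous time,*
$$\sum_xa_x^2\le\sum_xa_x.\tag{4}$$
*Consequently, the total rises of any $m$ states add up to at most $(m+\sqrt{mN})/2$.*

*Conversely, for any $b\in[0,\infty)^N$ with $\sum b_x^2\le\sum b_x$, some continuous-time chain on $N$ states has $a_x\ge b_x/(8\pi)$ for all $x$.*

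*In discrete time, if all $a_x$ are finite, then*
$$\sum_xM(x,x)\,a_x^2\le\sum_xa_x.\tag{5}$$

## 3. Derivation of the bound on the integrated speed

We may assume $Q\ne0$. Then $\sigma$ is continuous and positive. Since $e^{tQ}$ is stochastic and commutes with $Q$, the function $\sigma$ is nonincreasing and
$$\|Q^ne^{tQ}\|\le\sigma(t/n)^n.\tag{6}$$
The nonzero eigenvalues of $Q$ have negative real parts. The zero eigenvalue is semisimple because $e^{tQ}$ is bounded. Hence $\sigma$ decays exponentially, at a rate that depends on $Q$.

We introduce a density of time scales whose total mass is at most $N$, and then bound each part of the integral (3) by a part of that mass.

### 3.1. The density of time scales

For $\tau>0$ let
$$R_\tau=(I-\tau Q)^{-1}=\frac1\tau\int_0^\infty e^{-s/\tau}e^{sQ}\,ds.$$
This is a stochastic matrix, and $-\tau\,\partial_\tau R_\tau=R_\tau-R_\tau^2$. Define
$$\rho(\tau)=-\tau\,\partial_\tau\operatorname{tr}R_\tau=\operatorname{tr}(R_\tau-R_\tau^2).$$

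If $H_y$ is the hitting time of $y$, the strong Markov property gives
$$R_\tau(x,y)=\mathbb E_x[e^{-H_y/\tau}]\,R_\tau(y,y).\tag{7}$$
In particular $R_\tau(x,y)\le R_\tau(y,y)$, and so $R_\tau^2(y,y)\le R_\tau(y,y)$. Every diagonal entry of $R_\tau-R_\tau^2$ is therefore nonnegative. Since $\operatorname{tr}R_\tau\to N$ as $\tau\to0$,
$$\rho\ge0,\qquad\int_0^\infty\rho(\tau)\,\frac{d\tau}{\tau}\le N.\tag{8}$$
The proof of nonnegativity also applies to a chain killed on entering a given set, that is, to any principal submatrix of $Q$.

The first factor on the right of (7) lies in $[0,1]$ and is nondecreasing in $\tau$. Differentiating (7) gives
$$(R_\tau-R_\tau^2)(x,y)\le(R_\tau-R_\tau^2)(y,y).$$
The rows of $R_\tau-R_\tau^2$ sum to zero, so $\|R_\tau-R_\tau^2\|\le2\rho(\tau)$. Now multiply the identity
$$Q=\tau^{-1}(R_\tau^2-R_\tau)-\tau Q^2R_\tau(I+R_\tau)$$
by $e^{tQ}$ and use (6). For all $t,\tau>0$ we obtain
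$$\sigma(t)\le\frac{2\rho(\tau)}{\tau}+2\tau\,\sigma(t/2)^2.\tag{9}$$

This will suffice when $t\sigma(t)$ is bounded. Oscillations that survive for many periods require a second estimate.

### 3.2. Representation of the elapsed time by loops

Let $\gamma=(x_0,\dots,x_m)$, $m\ge0$, be a path of distinct states, and put $w(\gamma)=\prod_{i=1}^mQ(x_{i-1},x_i)$. Let $Q_\gamma$ be the principal submatrix of $Q$ on the states outside $\gamma$. An empty matrix has determinant 1 and trace 0.

Expanding the cofactor in Cramer's rule over permutations gives, for $z>0$,
$$(zI-Q)^{-1}(x,y)=\sum_{\gamma:x\to y}w(\gamma)\Delta_\gamma(z),\qquad
\Delta_\gamma(z)=\frac{\det(zI-Q_\gamma)}{\det(zI-Q)}>0.\tag{10}$$
Put $k_\gamma(s)=\operatorname{tr}e^{sQ}-\operatorname{tr}e^{sQ_\gamma}$. Killing decreases return probabilities, so $0\le k_\gamma\le N$. Also,
$$-\partial_z\ln\Delta_\gamma(z)=\int_0^\infty e^{-zs}k_\gamma(s)\,ds.$$
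Fix $\ell>0$ and write $q=1/\ell$. Integrating the last identity yields
$$\frac{\Delta_\gamma(q+z)}{\Delta_\gamma(q)}
=\exp\left(-\int_0^\infty(1-e^{-zs})\,\nu_\gamma(ds)\right),\qquad
\nu_\gamma(ds)=e^{-s/\ell}k_\gamma(s)\frac{ds}{s}.\tag{11}$$

Consider the following random *block*, started at $x$. First choose a path $\gamma$ from $x$ with probability $q\,w(\gamma)\Delta_\gamma(q)$. These probabilities sum to one by (10). Then choose a Poisson process on $(0,\infty)$ with intensity $\nu_\gamma$. We call its points *loop lengths*. This is the known decomposition of a trajectory into its loop erasure and a Poisson family of loops [5,6], although we need only (10) and (11).

Perform $n$ blocks, each starting where the preceding path ends. Let $Y$ be the final state and $\Lambda$ the sum of all loop lengths. By (10) and (11),
$$\mathbb E[e^{-z\Lambda};Y=y]=q^n\big((q+z)I-Q\big)^{-n}(x,y).$$
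Thus $\Lambda$ is distributed as a sum of $n$ independent exponential variables of mean $\ell$, and
$$\mathbb P(Y=y\mid\Lambda=s)=e^{sQ}(x,y).\tag{12}$$
Given all $n$ paths, the state $Y$ is fixed, and the loop lengths form a Poisson process with intensity $\nu=\nu_{\gamma_1}+\dots+\nu_{\gamma_n}$.

Below, $\sum_s$ denotes a sum over the loop lengths. We need two estimates. The first is
$$\mathbb E\sum_ss^2=\mathbb E\operatorname{Var}(\Lambda\mid\text{paths})\le\operatorname{Var}\Lambda=n\ell^2.\tag{13}$$

The second limits the time taken by short loops. Let $2\tau\le\ell$ and $\chi(s)=\min(1,s/\tau)$. Then
$$\mathbb E\sum_ss\,(1-\chi(s))\le\frac n2\big(\ell+\tau\rho(\tau)\big).\tag{14}$$
To prove (14), let $\rho_\gamma\ge0$ be the density of time scales of $Q_\gamma$. By the definition of $k_\gamma$,
$$\tau\rho(\tau)\ge\tau\big(\rho(\tau)-\rho_\gamma(\tau)\big)=\int_0^\infty(1-s/\tau)e^{-s/\tau}k_\gamma(s)\,ds.$$
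For $v\ge0$ we have
$$(1-v)e^{-(1-\tau/\ell)v}\ge1-2\min(1,v).$$
Indeed, the left side is at least $(1-v)^2$ when $v\le1$, and at least $-(v-1)e^{-v/2}\ge-1$ when $v>1$. Taking $v=s/\tau$ gives
$$\tau\rho(\tau)\ge\int s\,(1-2\chi(s))\,\nu_\gamma(ds).$$
Add $\int s\,\nu_\gamma(ds)$ to both sides, sum over the blocks and take expectations. Since $\mathbb E\Lambda=n\ell$, this proves (14).

### 3.3. Smoothing by the long loops

We claim that, for $t,h>0$,
$$\sigma(t+h)\le\frac34\sigma(t)+\sqrt{\frac{32}{h\tau}}+\frac\ell2\,\sigma(t/2)^2,\tag{15}$$
provided that $2\tau\le\ell\le h/64$ and $\tau\rho(\tau)\le\ell/4$.

Choose a state $x$ and a function $g$ with $|g|\le1$ such that $-(Qe^{(t+h)Q}g)(x)=\sigma(t+h)$. Run $n=\lfloor h/(16\ell)\rfloor-1$ blocks from $x$. Then
$$n\ell\ge h/32,\qquad(n+1)\ell\le h/16.$$
For $s\ge0$ put
$$\phi_y(s)=\big(e^{(t+h-\min(s,h))Q}g\big)(y).$$
These functions are bounded by 1 and have Lipschitz constant at most $\sigma(t)$. On $(0,h)$ they satisfy $|\phi_y''|\le\sigma(t/2)^2$. By (12),
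$$\mathbb E[\phi_Y'(\Lambda)\mid\Lambda]=\sigma(t+h)\quad\text{on }\{\Lambda<h\}.\tag{16}$$

We examine the effect of deleting one loop, through the variable
$$Z=\sum_s\chi(s)\big[\phi_Y(\Lambda)-\phi_Y(\Lambda-s)\big].$$
The Mecke formula [7, Chapter 4] states that a Poisson process $\eta$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{s\in\eta}F(s,\eta\setminus\{s\})=\int\mathbb EF(s,\eta)\,\nu(ds)$$
for integrable $F$. Apply it conditionally on the paths, and then use the Cauchy–Schwarz inequality and $\chi(s)^2\le s/\tau$:
$$\mathbb EZ=\mathbb E\left[\phi_Y(\Lambda)\Big(\sum_s\chi(s)-\int\chi\,d\nu\Big)\right]
\le\Big(\mathbb E\int\chi^2d\nu\Big)^{1/2}\le\sqrt{\frac{n\ell}{\tau}}.\tag{17}$$

On $\{\Lambda<h\}$, Taylor's formula gives
$$Z\ge\Lambda\phi_Y'(\Lambda)-\sigma(t)\sum_ss(1-\chi(s))-\frac12\sigma(t/2)^2\sum_ss^2.$$
On $\{\Lambda\ge h\}$ we have $Z\ge-\sigma(t)\Lambda$, and
$$\mathbb E[\Lambda;\Lambda\ge h]\le\frac{\mathbb E\Lambda^2}{h}=\frac{n(n+1)\ell^2}{h}\le\frac{n\ell}{16}.$$
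Take expectations and use (13), (14), (16) and $\sigma(t+h)\le\sigma(t)$. The result is
$$\frac{\mathbb EZ}{n\ell}\ge\sigma(t+h)-\frac18\sigma(t)-\frac58\sigma(t)-\frac\ell2\sigma(t/2)^2.$$
Together with (17), this proves (15).

Now apply (15) sixteen times, passing from $t/2$ to $t$ in steps $h=t/32$. Since $(3/4)^{16}<1/64$, we obtain
$$\sigma(t)\le\frac{\sigma(t/2)}{64}+\frac{128}{\sqrt{t\tau}}+2\ell\,\sigma(t/4)^2\tag{18}$$
whenever
$$2\tau\le\ell\le2^{-11}t\quad\text{and}\quad\tau\rho(\tau)\le\ell/4.\tag{19}$$

### 3.4. Summation over the time scales

In this subsection $t$ runs over the numbers $2^j$, $j\in\mathbb Z$. Put $B(t)=t\sigma(t)$. Then $S\le\sum_tB(t)<\infty$.

Call $t$ *regular* if $\sigma(t/4)\le16\sigma(t)$. Any other $t$ satisfies $B(t)<B(t/4)/4$, so these times contribute at most a quarter of the sum. Therefore
$$S\le\frac43\sum_{t\text{ regular}}B(t).\tag{20}$$
For each $i\in\mathbb Z$, let $\tau_i$ minimize $\rho$ on $[2^i,2^{i+1}]$. By (8),
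$$\sum_i\rho(\tau_i)\le N/\ln2.\tag{21}$$
We assign an index $i$ to each regular $t$, writing $\sigma=\sigma(t)$ and $B=B(t)$.

*The case $B<2^{32}$.* Choose $i$ with $2^i=2^{-43}t$. At $\tau=\tau_i$, the last term of (9) is at most $2^{-33}B\sigma\le\sigma/2$. Hence $B\le2^{45}\rho(\tau_i)$. Each index is used at most once in this case.

*The case $B\ge2^{32}$.* Put $\ell=2^{-11}/\sigma$ and choose $i$ so that
$$2^{18}t/B^2\le\tau_i\le2^{20}t/B^2.\tag{22}$$
At $\tau=\tau_i$ the first condition in (19) holds, and each term on the right of (18) is at most $\sigma/4$. Thus (18) is false, and the second condition in (19) must fail:
$$\rho(\tau_i)>\frac{\ell}{4\tau_i}\ge2^{-33}B.$$
Several times may receive the same index in this case. By (22), each of them satisfies $2^9\sqrt{t/\tau_i}\le B(t)\le2^{10}\sqrt{t/\tau_i}$. If $t^*$ is the largest of them, their total contribution is at most
$$\frac{2^{10}\sqrt{t^*/\tau_i}}{1-2^{-1/2}}\le8B(t^*)\le2^{36}\rho(\tau_i).$$

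Combining the two cases with (20) and (21), we find
$$S\le\frac{4\,(2^{45}+2^{36})}{3\ln2}\,N\le2^{46}N.$$
This proves (3).

## 4. Damping of the oscillations

Fix integers $K\ge e^2S$ and $n\ge1$. By (3), one may take $K=8CN$. Since $\int_0^\infty\sigma(s/n)\,ds=nS$, we can divide $[0,\infty)$ into $K$ intervals, on each of which the integral of $\sigma(s/n)$ is at most $n/e^2$.

Consider a bounded interval of this partition, with right endpoint $T$. Let $\Pi$ be the Taylor polynomial of $e^{tQ}$ of degree $n-1$ at $T$. For $t$ in the interval and $t\le s\le T$, put
$$G(s)=\int_t^s\sigma(r/n)\,dr\ge(s-t)\,\sigma(s/n).$$
The integral form of the remainder and (6) give
$$\|e^{tQ}-\Pi(t)\|\le\int_t^T\frac{(s-t)^{n-1}\sigma(s/n)^n}{(n-1)!}\,ds
\le\int_t^T\frac{G(s)^{n-1}G'(s)}{(n-1)!}\,ds=\frac{G(T)^n}{n!}\le e^{-n}.\tag{23}$$
For the unbounded interval, let $T\to\infty$. The derivatives of $e^{TQ}$ decay exponentially, so $\Pi(t)$ tends to the constant matrix $\lim_{T\to\infty}e^{TQ}$, and (23) remains valid. This completes the proof of Theorem 2.

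Since $|f-\frac12|\le\frac12$, the piecewise polynomial $\frac12+\mu\Pi(t)(f-\frac12)$ differs from $P(t)$ by at most $e^{-n}/2$. Suppose that $t_0<\dots<t_k$ form alternating swings of $P$, each larger than $e^{-n}$. They then form alternating swings of the piecewise polynomial too.

A polynomial of degree less than $n$ has at most $n-1$ alternating swings. Each of the $K$ intervals therefore contains at most $n$ of the times $t_i$, and $k+1\le Kn$. Thus $A_k\le e^{-n}$ whenever $k\ge Kn$. Together with $A_k\le1$, this gives
$$A_k\le e^{-\lfloor k/K\rfloor},\tag{24}$$
which proves (2).

Two examples show that the order is optimal.

*The ring.* Let the chain move from $x$ to $x+1$ modulo $N\ge3$ at rate 1. Start at 0 and take $f(x)=\frac12(1+\cos(2\pi x/N))$. Then
$$P(t)=\tfrac12+\tfrac12e^{-\alpha t}\cos\omega t,\qquad\alpha=1-\cos\frac{2\pi}N,\quad\omega=\sin\frac{2\pi}N.$$
The times $t_i=i\pi/\omega$ give $A_k\ge e^{-k\pi\alpha/\omega}$, and $\alpha/\omega=\tan(\pi/N)$. This completes the proof of Theorem 1.

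*The slowing line.* Start at 1, let the chain move from $x$ to $x+1$ at rate $\theta^{-x}$, and make $N$ absorbing. As $\theta\to\infty$, the chain is in state $x$ at time $\theta^{x-1/2}$ with probability tending to one. If $f$ indicates the odd states, then $A_{N-1}\to1$. Thus the first $N-1$ swings can be almost undamped, even though all eigenvalues are real.

## 5. Total rise of the probability of a spiking state

We first prove (5), using two-particle determinants of the kind introduced by Karlin and McGregor [8]. For row vectors $u,v$, put
$$E_{xy}=u_xv_y-u_yv_x,\qquad W(u,v)=\frac12\sum_{x,y}|E_{xy}|.$$
Let $M$ be nonnegative with row sums at most one, and write $M_{xy}=M(x,y)$. The determinant formed from $uM$ and $vM$ at the pair $(z,w)$ is $\sum_{x,y}E_{xy}M_{xz}M_{yw}$. It vanishes when $z=w$. Hence
$$W(uM,vM)\le\frac12\sum_{x\ne y}|E_{xy}|\Big(1-\sum_zM_{xz}M_{yz}\Big)
\le W(u,v)-\sum_xM_{xx}\sum_yM_{yx}|E_{yx}|,$$
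where we kept only the terms $z=x$ and $z=y$. By the triangle inequality,
$$\sum_xM_{xx}\big|(uM)_xv_x-u_x(vM)_x\big|\le W(u,v)-W(uM,vM).\tag{25}$$

Suppose for the moment that all row sums of $M$ are strictly below one, so that the series below converge. Put $u(j)=\mu M^j$, $u(-1)=0$ and $d(j)=u(j)-u(j-1)$. Since $u(j)\to0$,
$$L_x:=\sum_{j\ge0}|d_x(j)|=2a_x.$$

For $j\ge1$ we have $d(j+1)=d(j)M$. Fix $r\ge1$ and sum (25) over the pairs $u(i-1)$, $d(i-1+r)$, $i\ge1$. The right side telescopes to at most
$$W(\mu,d(r))\le\sum_x(1-\mu_x)|d_x(r)|.$$
Summing also over $r$ gives
$$\sum_xM_{xx}\sum_{i,r\ge1}\big|u_x(i)d_x(i-1+r)-u_x(i-1)d_x(i+r)\big|\le\sum_x(1-\mu_x)L_x.\tag{26}$$

Fix $x$, omit this index, and put $T_i=\sum_{j\ge i}|d(j)|$. Since $u\ge0$, the sum over $r$ in (26) is at least
$$|u(i)T_i-u(i-1)T_{i+1}|=\big|d(i)T_i+u(i-1)|d(i)|\big|\ge|d(i)|T_i+u(i-1)d(i).\tag{27}$$
We have
$$\sum_{i\ge0}|d(i)|T_i=\frac12L^2+\frac12\sum_{i\ge0}d(i)^2,\qquad
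\sum_{i\ge0}u(i-1)d(i)=-\frac12\sum_{i\ge0}d(i)^2.$$
At $i=0$, the right side of (27) equals $\mu_xL_x$. Its sum over $i\ge1$ is therefore $L_x^2/2-\mu_xL_x$. Substituting into (26) and using $M_{xx}\le1$, we get $\sum_xM_{xx}L_x^2\le2\sum_xL_x$. This is (5).

For a stochastic $M$, apply the result to $\vartheta M$ with $\vartheta<1$. The corresponding total rises are
$$\mu_x+\sum_{j\ge1}\vartheta^{j-1}\big(\vartheta u_x(j)-u_x(j-1)\big)_+,$$
and they increase to $a_x$ as $\vartheta\uparrow1$. This proves (5) in general.

For a continuous-time chain, take $M=e^{hQ}$ and let $h\to0$. The diagonal entries tend to one. The sampled total rises tend to $a_x$, because $\dot u_x$ is continuous and integrable. This proves (4), which can be rewritten as
$$\sum_x(2a_x-1)^2\le N.\tag{28}$$
The bound for $m$ states follows by the Cauchy–Schwarz inequality. For $m=N$ it reads $\sum_xa_x\le N$, and the slowing line approaches equality.

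It remains to prove the converse. Put $\beta=\sum b_x$. If $\beta<8\pi^2$, then $b_x\le\sqrt\beta<4\pi$, and a slowing line with all $a_x\ge1/2$ suffices.

If $\beta\ge8\pi^2$, arrange the states with $b_x>0$ in a directed ring with mean holding times $b_x$. Start in the first of them and leave the other states isolated. On the ring, the Laplace transform of $u_x$ is
$$\hat u_x(z)=\frac{b_x\prod_{y\le x}(1+zb_y)^{-1}}{1-F(z)},\qquad F(z)=\prod_y(1+zb_y)^{-1}.$$
Since $\arctan v\ge v-v^2/2$ for $v\ge0$, we have $\sum_y\arctan(\omega b_y)\ge\omega\beta/2$ for $0\le\omega\le1$. Thus the sum equals $2\pi$ at some $\omega\le4\pi/\beta\le1/(2\pi)$. At this frequency $F(i\omega)$ is real and lies in $(0,1)$, and
$$F(i\omega)^{-1}\le e^{\omega^2\beta/2}\le e^{2\pi\omega}\le1+4\pi\omega.$$
The identity $z\hat u_x(z)=\mu_x+\int_0^\infty e^{-zt}\dot u_x(t)\,dt$ extends by continuity to $z=i\omega$, where its right side has modulus at most $2a_x$. Therefore
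$$2a_x\ge\frac{\omega b_xF(i\omega)}{1-F(i\omega)}\ge\frac{b_x}{4\pi}.$$
Theorem 3 is proved.

In particular, take $b_1=(1+\sqrt N)/2$ and all other $b_x=1/2$. The ring is then a Poisson neuron whose refractory period consists of $N-1$ identical exponential stages. For large $N$, the total rise of its spiking state is within a factor $8\pi$ of the universal upper bound.

## 6. Comparison with the spectral and renewal theories

By the work of Dmitriev and Dynkin [4], every nonzero eigenvalue $\lambda$ of an $N$-state generator satisfies $|\lambda|/|\operatorname{Re}\lambda|\le1/\sin(\pi/N)$. Related bounds are known for the coherence of a stochastic oscillator [9] and for the relative height of a peak in its power spectrum [10].

Theorem 2 extends the eigenvalue bound, up to a constant factor, to many modes at once. Suppose that eigenvalues $\lambda_j$ have decay rates $\alpha_j=-\operatorname{Re}\lambda_j>0$ with $\alpha_{j+1}\ge2\alpha_j$. The intervals $(1/(2\alpha_j),1/\alpha_j)$ are disjoint, and $\sigma\ge|\lambda_j|/e$ on the $j$th of them. Hence
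$$\sum_j\frac{|\lambda_j|}{|\operatorname{Re}\lambda_j|}\le2eCN.$$
So the quality factors of such modes are bounded in total by a multiple of $N$, whereas the classical bound treats each of them separately.

The closest earlier results in the time domain that we know concern phase-type distributions. Aldous and Shepp [11] showed that the Erlang law is the least variable absorption time with a given number of states. Section 3.2 uses the same principle, that a sharply timed passage needs many states, at one time scale. The trace of $R_\tau$ used there also appears as the mean number of roots of a random spanning forest [12].

The steepest increase theorem of O'Cinneide and Yao [13,14] implies that $t^{1-N}e^{tQ}(x,y)$ is nonincreasing. This gives $\sigma(t)\le2(N-1)/t$, which allows a contribution of order $N$ to $S$ from every doubling of time. Theorem 2 shows that all the doublings together contribute only $O(N)$. This integrability removes any assumption on the spacing of the swings in Theorem 1.

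In renewal theory, Erdős, Feller and Pollard [15] proved that an aperiodic renewal sequence with finite mean has finite total variation. Without a finite mean this can fail, as shown by Ibragimov and, in stronger forms, by Gomilko and Tomilov [16]. The height of a single rebound is the subject of the Markov oscillation problem, surveyed by Kingman [17]. Theorem 3 instead relates the rises of all the states to one another.

Its discrete form applies directly to the model of [1], with spike probability $0<p_s<1$ and $n_{ref}$ refractory steps. The active state has holding probability $1-p_s$. If its total rise is $a$, each refractory state has total rise $p_sa$. Thus (5) gives
$$a\le\frac{1+n_{ref}p_s}{1-p_s}.$$
The total rise of the event probability, including its initial value, is $p_sa$.

## 7. Discussion

Paraskevov and Minkin proposed using the first peaks to test a simulation. Our bounds allow the same peaks to be used to estimate how many internal states a model needs.

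Consider a continuous-time unit that starts in its only spiking state. If the measured rate, divided by its initial value, has total rise $a$, then (28) requires $N\ge(2a-1)^2$. In the Poisson limit of [1] with a long refractory period, the normalized peaks tend to
$$1,\quad e^{-1},\quad2e^{-2},\quad\dots,\quad j^je^{-j}/j!,\quad\dots$$
and the troughs between them tend to zero. The first three peaks give $(2a-1)^2>5.18$, so a sufficiently accurate reproduction of them and of the intervening troughs needs at least six states. By Stirling's formula, the first $k$ peaks need at least $(8/\pi-o(1))k$ states.

The constant in Theorem 1 is too large for such numerical use. For moderate $N$, Theorem 3 supplies a better one. Since $\sum_xa_x\le N$, the trajectory from each initial state has $\ell^1$-length at most $2(N-1)$. Summing over the initial states gives $S\le2N(N-1)$, so (24) also holds with $K=15N(N-1)$ for $N\ge2$. We have not determined the best constants in (2) and (3), or in the converse to (4).

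Constant transition rates are essential, since periodic driving can sustain oscillations. Theorems 1 and 2 also concern continuous time only. In discrete time a deterministic cycle is undamped, which is why the holding probabilities appear in (5).

## 8. Conclusion

For a time-homogeneous, continuous-time Markov unit, the number of states alone limits the transient oscillations of the event probability. The amplitude sustainable through $k$ swings decays exponentially in $k/N$, and the total rise of any one state is at most of order $\sqrt N$. Both orders are optimal. The second is attained by a random emitter with a multistage refractory period.

## References

1. A. V. Paraskevov and A. S. Minkin, *Damped oscillations of the probability of random events followed by absolute refractory period: exact analytical results*, arXiv:1905.10172.
2. D. H. Perkel, G. L. Gerstein and G. P. Moore, *Neuronal spike trains and stochastic point processes I*, Biophys. J. **7**, 391 (1967).
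3. M. Deger, M. Helias, S. Cardanobile, F. M. Atay and S. Rotter, *Nonequilibrium dynamics of stochastic point processes with refractoriness*, Phys. Rev. E **82**, 021129 (2010).
4. N. Dmitriev and E. Dynkin, *On characteristic roots of stochastic matrices*, Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167 (1946).
5. D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, Proc. 28th ACM STOC, 296 (1996).
6. Y. Le Jan, *Markov Paths, Loops and Fields* (Springer, 2011).
7. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).
8. S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math. **9**, 1141 (1959).
9. A. C. Barato and U. Seifert, *Coherence of biochemical oscillations is bounded by driving force and network topology*, Phys. Rev. E **95**, 062409 (2017).
10. C. Jia, *Fundamental bounds on the oscillation efficiency of Markov networks*, arXiv:2610.23310.
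11. D. Aldous and L. Shepp, *The least variable phase type distribution is Erlang*, Stochastic Models **3**, 467 (1987).
12. L. Avena and A. Gaudillière, *Two applications of random spanning forests*, J. Theoret. Probab. **31**, 1975 (2018).
13. C. A. O'Cinneide, *Phase-type distributions: open problems and a few properties*, Stochastic Models **15**, 731 (1999).
14. R. Yao, *A proof of the steepest increase conjecture of a phase-type density*, Stochastic Models **18**, 1 (2002).
15. P. Erdős, W. Feller and H. Pollard, *A property of power series with positive coefficients*, Bull. Amer. Math. Soc. **55**, 201 (1949).
16. A. Gomilko and Yu. Tomilov, *On the problem by Erdös–de Bruijn–Kingman on regularity of reciprocals for exponential series*, arXiv:1701.04357.
17. J. F. C. Kingman, *Progress and problems in the theory of regenerative phenomena*, Bull. London Math. Soc. **38**, 881 (2006).
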